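\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Real-rooted powers for finite free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a monic real polynomial of positive variance, whose roots need not be real, we determine up to absolute constants the time after which all its fractional finite free convolution powers are real-rooted. Uniformly in the degree, this time is comparable to the square of the best Berry-Esseen constant for the roots, taken over all positive exponents. Below a fixed fraction of this time, the real-rooted exponents are exponentially close, in the degree, to an arithmetic progression.
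\end{abstract}
\maketitle

\section{Introduction}

The finite free convolution $\boxplus_d$ is an operation on monic polynomials of degree $d$ which preserves real-rootedness. It goes back to Walsh \cite{Wal}, and its link with random matrices and free probability was found by Marcus, Spielman and Srivastava \cite{MSS}. Its Central Limit Theorem is due to Marcus \cite{Mar}. The limit is $h=D_{1/\sqrt d}(H_d)$, where $H_d=e^{-\partial^2/2}x^d$ is the Hermite polynomial and $D_\lambda p(x)=\lambda^dp(x/\lambda)$.

Arizmendi and Perales \cite{AP1} introduced cumulants $\kappa_1,\dots,\kappa_d$ which linearize $\boxplus_d$. Multiplying them by $t$ defines the power $p^{\boxplus_d t}$ for every real $t>0$. In free probability all powers with $t\geq1$ are probability measures \cite{NS}, but here a fractional power of a real-rooted polynomial may have non-real roots. It is shown in \cite[Proposition 6.6]{AP1} that this stops after some time $T$. In \cite{AP2} the same authors prove a Berry-Esseen bound $C_d/\sqrt n$ in the L\'evy distance, and they point out that it yields a bound for $T$. That bound grows rapidly with $d$.

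We ask whether this implication can be reversed. \emph{Does the time at which the roots become real for good control the Berry-Esseen constant? And which powers can be real-rooted before that time?} We answer both questions up to absolute constants, for each polynomial separately.

Call a monic polynomial $p$ of degree $d\geq3$ \emph{standardized} if it has real coefficients, $\kappa_1=0$ and $\kappa_2=1$; that is, $p(x)=x^d-\frac{d-1}{2}x^{d-2}+\cdots$. Its roots are allowed to be non-real. Any monic real polynomial with $\kappa_2>0$ takes this form after an affine change of variable. We put $q_t=D_{1/\sqrt t}(p^{\boxplus_d t})$ and
$$E(p)=\{t>0: p^{\boxplus_d t}\text{ is real-rooted}\},\qquad T(p)=\inf\{t>0:[t,\infty)\subset E(p)\}.$$
Since the roots $\lambda_j$ may be complex, we compare polynomials by the matching distance $\Delta(p,q)=\min_{\pi\in S_d}\max_j|\lambda_j(p)-\lambda_{\pi(j)}(q)|$. For real-rooted polynomials it dominates the L\'evy distance. The best Berry-Esseen constant of $p$ and the growth rate of its cumulants are
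$$K(p)=\sup_{t>0}\sqrt t\,\Delta(q_t,h),\qquad B(p)=\max_{3\leq n\leq d}|\kappa_n(p)|^{1/(n-2)}.$$
Our first result says that $\sqrt{T(p)}$, $K(p)$ and $B(p)$ have the same size.

\begin{thm}\label{main1}
There is an absolute constant $c>0$ such that, for every $d\geq3$ and every standardized polynomial $p$ of degree $d$,
$$c\,B(p)^2\leq T(p)\leq196\,B(p)^2\qquad\text{and}\qquad c\,B(p)\leq K(p)\leq 70\,B(p).$$
If moreover $p$ is real-rooted and $r(p)$ is the largest modulus of its roots, then
$$c\,r(p)^2\leq 1+T(p)\leq c^{-1}r(p)^2.$$
\end{thm}

For the second question, the guiding example is the finite free Poisson polynomial $x^{d-1}(x-\sqrt d)$. Let $\ell$ be its translate with mean zero. Then $\kappa_n(\ell)=d^{(n-2)/2}$ for $n\geq2$, so $B(\ell)^2=d$. Up to an affine change of variable, $\ell^{\boxplus_d t}$ is the Laguerre polynomial $L_d^{(t-d)}$, and the classical count of its real zeros \cite[Section 6.73]{Sze} gives
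$$E(\ell)=\mathbb N\cup[d-2,\infty),\qquad \mathbb N=\{1,2,\dots\}.$$
This is an arithmetic progression followed by a half-line, as in Gindikin's theorem \cite{Gin}. We show that the same shape appears, approximately, for every standardized polynomial other than $h$.

\begin{thm}\label{main2}
There are absolute constants $c,C>0$ with the following property. Let $p\neq h$ be a standardized polynomial of degree $d\geq3$, and let $B=B(p)$.
\begin{enumerate}
\item There exists $\tau\geq B^2/(Cd)$ such that
$$\dist\left(\frac t\tau,\mathbb N\right)\leq\left(\frac{Ct}{B^2}\right)^{d/2}\qquad\text{for all }t\in E(p).$$
\item Let $0<\sigma\leq cB^2$. For all $t\in(0,\sigma]$ outside a set of Lebesgue measure at most $2^{-d}\sigma$, the polynomial $p^{\boxplus_d t}$ has at least $cd$ non-real roots, counted with multiplicity.
\end{enumerate}
\end{thm}

The error term in (1) is optimal up to the value of $C$; see Proposition \ref{sharp}.

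Closeness to a Hermite polynomial is a well-known way to obtain real roots in a fixed degree. Besides \cite{AP1,AP2}, it is used by Griffin, Ono, Rolen and Zagier \cite{GORZ} for Jensen polynomials. The upper bound for $T(p)$ makes this principle uniform in the degree. Its model is the theorem of Bercovici and Voiculescu \cite{BV} that small analytic perturbations of the semicircular $R$-transform are again $R$-transforms. The lower bound and Theorem \ref{main2} describe an obstruction which, by \cite{NS}, is absent from free convolution powers with $t\geq1$. In recent related work, Campbell and Jalowy \cite{CJ} find the asymptotic root distribution of $f(\partial)x^d$ for entire functions $f$ with zeros on or near the real line. Fractional powers of such functions are in general not entire.

Our tool is the polynomial $F_p$ whose logarithm generates the cumulants. It comes from \cite{Mar}, and it is studied as an analytic function by Arizmendi and Fujie \cite{AF}. A recurrence shows that polynomials with small \emph{complex} cumulants of order three and higher have simple roots, and this gives the upper bounds. For the lower bounds, we show that two early real-rooted powers force a real power of one such polynomial $F$ to be almost single-valued on a circle enclosing some of its zeros. The exponent times the number of enclosed zeros is then almost an integer.

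Section 2 fixes the notation and recalls two classical theorems. Section 3 contains the proofs, followed by examples and remarks.

\section{Preliminaries}

Unless stated otherwise, $p$ and $q$ denote monic polynomials of degree $d\geq3$ with complex coefficients. Background can be found in \cite{AP1,Mar}.

\subsection{Finite free cumulants}
Write $(d)_k=d(d-1)\cdots(d-k+1)$. To $p(x)=\sum_{k=0}^d(-1)^ka_kx^{d-k}$ we attach
$$F_p(u)=\sum_{k=0}^d\frac{(-d)^ka_k}{(d)_k}\,u^k.$$
The finite free convolution is determined by $F_{p\boxplus_dq}\equiv F_pF_q \pmod{u^{d+1}}$.

\begin{defi}[\cite{AP1}]
The finite free cumulants of $p$ are given by
\begin{equation}\label{cum}
F_p(u)\equiv\exp\Big(-d\sum_{n=1}^d\frac{\kappa_n(p)}{n}u^n\Big)\pmod{u^{d+1}}.
\end{equation}
For $t>0$, the power $p^{\boxplus_dt}$ is the monic polynomial with cumulants $t\kappa_n(p)$.
\end{defi}

Each vector of $\mathbb C^d$ is the cumulant vector of exactly one monic polynomial, and real vectors correspond to real coefficients. Cumulants are additive under $\boxplus_d$, and $\kappa_n(D_\lambda p)=\lambda^n\kappa_n(p)$. The polynomial $h$ has cumulants $0,1,0,\dots,0$, and its roots are real and simple. If $p$ is standardized, then so is $q_t$, and
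\begin{equation}\label{scaling}
\kappa_n(q_t)=t^{-(n-2)/2}\kappa_n(p),\qquad B(q_t)=B(p)/\sqrt t.
\end{equation}

\subsection{Size of the roots}
We say that $p$ is \emph{centered} if $\kappa_1(p)=0$, which means that its roots add up to zero. In that case
\begin{equation}\label{m2}
\frac1d\sum_{j=1}^d\lambda_j^2=\frac{d-1}{d}\,\kappa_2(p).
\end{equation}
We measure the roots by
$$r(p)=\max_j|\lambda_j|,\qquad s(p)=\Big(\frac1d\sum_{j=1}^d|\lambda_j|^2\Big)^{1/2}.$$
By \eqref{m2}, a centered real-rooted polynomial has $s(p)^2\leq\kappa_2(p)$, and a standardized polynomial has $r(p)^2\geq s(p)^2\geq 2/3$.

\subsection{Two classical theorems}
The first is the Grace-Walsh-Szeg\H{o} coincidence theorem.

\begin{prop}[\cite{Wal}]\label{GWS}
Let $P(w_1,\dots,w_d)$ be symmetric and affine in each variable, and let $w_1,\dots,w_d$ lie in a closed disc. Then $P(w_1,\dots,w_d)=P(w,\dots,w)$ for some $w$ in that disc.
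\end{prop}

The second is Cartan's minimum modulus estimate. We state \cite[Chapter I, Theorem 11]{Lev} for the radius $2R$ and the parameter $\eta=1/32$.

\begin{prop}\label{Cartan}
Let $f$ be entire with $f(0)=1$, and let $R>0$. Outside a family of discs whose radii add up to at most $R/4$,
$$\log|f(u)|\geq-7\log\max_{|w|=4eR}|f(w)|\qquad\text{for }|u|\leq2R.$$
In particular, this holds on a whole circle $|u|=\rho$ with $R\leq\rho\leq2R$.
\end{prop}

\section{Proof of Theorems 1.1 and 1.2}

We begin with four lemmas. The first one locates the roots, and the multiple roots, in terms of the cumulants. Its proof is a variant of the Gershgorin argument of looking at the largest coordinate of a vector.

\begin{lem}\label{rec}
Let $q$ be centered, with cumulants $\kappa_n\in\mathbb C$, and let $\rho>0$. Every root $x$ of $q$ satisfies
\begin{equation}\label{root}
|x|\leq\frac1\rho+\sum_{n=2}^d|\kappa_n|\rho^{n-1},
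\end{equation}
and every multiple root $x$ satisfies
\begin{equation}\label{double}
|\kappa_2|\leq\frac1{\rho^2}+\frac{|x|}\rho+\sum_{n=3}^d|\kappa_n|\rho^{n-2}.
\end{equation}
Consequently:
\begin{enumerate}
\item If $\beta>0$ and $|\kappa_n|\leq\beta^n$ for $2\leq n\leq d$, then $r(q)\leq3\beta$.
\item If $\kappa_2=1$ and $|\kappa_n|\leq14^{2-n}$ for $3\leq n\leq d$, then $r(q)\leq27/13$ and all the roots of $q$ are simple.
\end{enumerate}
\end{lem}

\begin{proof}
Define $b_k=b_k(x)$ by
$$\exp\Big(dxu-d\sum_{n=2}^d\frac{\kappa_n}{n}u^n\Big)=\sum_{k\geq0}b_ku^k,$$
and put $b_k=0$ for $k<0$. By \eqref{cum}, $b_d$ is the coefficient of $u^d$ in $e^{dxu}F_q(u)$, which equals $d^dq(x)/d!$. Differentiating in $x$ gives $b_d'=d\,b_{d-1}$. Differentiating in $u$ gives
\begin{equation}\label{recurrence}
\frac kd\,b_k=x\,b_{k-1}-\sum_{n=2}^d\kappa_nb_{k-n}.
\end{equation}
Fix $x$ and choose $j\in\{0,\dots,d\}$ maximizing $|b_j|\rho^j$. Since $b_0=1$, we have $b_j\neq0$. Moreover, $|b_k|\leq\rho^{j-k}|b_j|$ for every $k\leq d$.

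If $x$ is a root, then $b_d=0$ and so $j\leq d-1$. Take $k=j+1$ in \eqref{recurrence} and isolate $xb_j$. As $k/d\leq1$, we obtain \eqref{root}. If $x$ is a multiple root, then $b_d=b_{d-1}=0$ and so $j\leq d-2$. Taking $k=j+2$ and isolating $\kappa_2b_j$, we obtain \eqref{double}.

Part (1) is \eqref{root} with $\rho=1/(2\beta)$. In part (2), inequality \eqref{root} with $\rho=1$ gives $|x|\leq2+1/13$. For a multiple root, \eqref{double} with $\rho=4$ would give
$$1\leq\frac1{16}+\frac{27}{52}+\frac25<0.99.\qedhere$$
\end{proof}

Note that \eqref{root} also gives $r(h)\leq2$. For $f(u)=\sum_kf_ku^k$, write $\|f\|_\rho=\sum_k|f_k|\rho^k$. The next lemma adapts the Gaussian growth estimate from the proof of the Laguerre-P\'olya theorem \cite[Chapter VIII]{Lev}.

\begin{lem}\label{growth}
Let $q$ be centered, let $s=s(q)$, and let $\rho,R>0$.
\begin{enumerate}
\item $\|F_q\|_\rho\leq\exp(21ds^2\rho^2)$.
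\item $F_q$ has at most $120\,ds^2\rho^2$ zeros in $|u|\leq\rho$.
\item If $F_q$ has no zeros in $|u|<R$, then $|\kappa_n(q)|\leq360\,s^2R^{2-n}$ for $3\leq n\leq d$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $s>0$. Since $|1+z|^2\leq\exp(2\operatorname{Re}z+|z|^2)$ and $\sum_j\lambda_j=0$,
$$\Big|\sum_ka_kw^k\Big|=\prod_j|1+\lambda_jw|\leq e^{ds^2|w|^2/2}.$$
Cauchy's inequality on the circle $|w|^2=k/(ds^2)$ gives $|a_k|\leq(eds^2/k)^{k/2}$. Also $a_1=0$ and $(d)_k\geq(d!)^{k/d}\geq(d/e)^k$. Hence, with $Y=e^3ds^2\rho^2$,
$$\|F_q\|_\rho\leq1+\sum_{k\geq2}(Y/k)^{k/2}.$$
For $j\geq1$, the term $k=2j$ is at most $2^{-j}Y^j/j!$, and the term $k=2j+1$ is at most
$$\Big(\frac Yk\Big)^j+\Big(\frac Yk\Big)^{j+1}\leq2^{-j}\frac{Y^j}{j!}+\Big(\frac23\Big)^{j+1}\frac{Y^{j+1}}{(j+1)!}.$$
After summing, the coefficient of $Y^j/j!$ is $1$ for $j=1$, and $2^{1-j}+(2/3)^j<1$ for $j\geq2$. Thus $\|F_q\|_\rho\leq e^Y$, and (1) follows because $e^3<21$.

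Let $N(\rho)$ be the number of zeros in $|u|\leq\rho$. Jensen's formula on the circle of radius $\sqrt e\,\rho$ gives $N(\rho)/2\leq21e\,ds^2\rho^2$, which proves (2).

Finally, write $F_q(u)=\prod_i(1-u/u_i)$. Taking logarithms in \eqref{cum} gives $d\kappa_n=\sum_iu_i^{-n}$ for $n\leq d$. Under the hypothesis of (3),
$$d|\kappa_n|\leq n\int_R^\infty\frac{N(\rho)}{\rho^{n+1}}\,\mathrm d\rho\leq\frac{120\,n}{n-2}\,ds^2R^{2-n}\leq360\,ds^2R^{2-n}.\qedhere$$
\end{proof}

\begin{lem}\label{Br}
If $p$ is standardized, then
$$r(p)\leq3\max\{1,B(p)\}\qquad\text{and}\qquad B(p)\leq1440\,r(p)s(p)^2.$$
\end{lem}

\begin{proof}
The first inequality is Lemma \ref{rec}(1). For the second, write $r=r(p)$ and $s=s(p)$, and let $|u|\leq1/(4r)$. The value $F_p(u)$ is a symmetric function of $u\lambda_1,\dots,u\lambda_d$, affine in each of them. By Proposition \ref{GWS}, there is $|w|\leq1/4$ such that $F_p(u)=\sum_{k=0}^d(-dw)^k/k!$. Since $e^{5/4}<4$,
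$$|F_p(u)-e^{-dw}|\leq\sum_{k>d}\frac{(d/4)^k}{k!}\leq4^{-d}e^d<e^{-d/4}\leq|e^{-dw}|.$$
So $F_p(u)\neq0$, and Lemma \ref{growth}(3) gives $|\kappa_n|\leq360s^2(4r)^{n-2}$ for $n\geq3$. As $360s^2\geq1$, this is at most $(1440\,rs^2)^{n-2}$.
\end{proof}

The fourth lemma is the source of the arithmetic progression. From now on we fix $C_0=10^{14}$.

\begin{lem}\label{key}
Let $q$ be centered with $s(q)\leq1$. Suppose that $|\kappa_n(q)|\geq b^{n-2}$ for some $b>0$ and some $3\leq n\leq d$. Then there is an integer $m$, with $1\leq m\leq C_0d/b^2$, such that
$$\dist(m\alpha,\mathbb Z)\leq\Big(\frac{C_0\alpha}{b^2}\Big)^{d/2}$$
for every real $\alpha\geq1$ satisfying $s(q^{\boxplus_d\alpha})^2\leq\alpha$.
\end{lem}

\begin{proof}
Put $f=F_q$, $R=400/b$ and $C_1=20000$. By Lemma \ref{growth}(3), $f$ has a zero in $|u|<R$. Since $7\cdot21\cdot(4e)^2<C_1$, Lemma \ref{growth}(1) and Proposition \ref{Cartan} provide $\rho\in[R,2R]$ such that
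\begin{equation}\label{circle}
\big|\log|f(u)|\big|\leq C_1dR^2\qquad\text{for }|u|=\rho.
\end{equation}
Let $m$ be the number of zeros of $f$ inside this circle, with multiplicity. It does not depend on $\alpha$, and by Lemma \ref{growth}(2),
\begin{equation}\label{m}
1\leq m\leq480\,dR^2\leq C_0d/b^2.
\end{equation}

Now take $\alpha$ as in the statement. We may assume that $C_1\alpha R^2\leq1$, since otherwise $C_0\alpha/b^2>1$ and there is nothing to prove. Then \eqref{m} gives $\alpha\leq d$, and \eqref{circle} gives
\begin{equation}\label{circle2}
|f|^{\alpha},\ |f|^{-\alpha},\ |f|^{-1}\leq e^d\qquad\text{on }|u|=\rho.
\end{equation}
Put $g=F_{q^{\boxplus_d\alpha}}$ and consider the polynomial
$$W(u)=u\big(f(u)g'(u)-\alpha f'(u)g(u)\big).$$
Away from the zeros of $f$, any local branch of $\chi=gf^{-\alpha}$ satisfies
\begin{equation}\label{ode}
u\chi'=Wf^{-\alpha-1}.
\end{equation}
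By \eqref{cum}, the branch with $\chi(0)=1$ is $1+O(u^{d+1})$. Therefore $W$ is divisible by $u^{d+1}$.

Let $L=1/(10\sqrt\alpha)$. Lemma \ref{growth}(1), applied to $q$ and to $q^{\boxplus_d\alpha}$, shows that $\|f\|_{2L}$ and $\|g\|_{2L}$ are at most $e^d$. Since $k\leq2^k$, each of $|f|$, $|g|$, $|uf'|$ and $|ug'|$ is at most $e^d$ on $|u|=L$. On that circle, then, $|W|\leq(1+\alpha)e^{2d}\leq e^{3d}$. We have $\rho/L\leq20R\sqrt\alpha<1$, so the maximum principle for $W/u^d$ gives
\begin{equation}\label{W}
|W(u)|\leq e^{3d}(20R\sqrt\alpha)^d\qquad\text{for }|u|=\rho.
\end{equation}

As $g(0)=1$, there is $u_0$ with $|u_0|=\rho$ and $|g(u_0)|\geq1$. Choose a branch of $\chi$ at $u_0$. By \eqref{circle2}, $|\chi(u_0)|\geq e^{-d}$. Continuing this branch once around the circle multiplies it by $e^{-2\pi im\alpha}$. On the other hand, \eqref{circle2}, \eqref{ode} and \eqref{W} show that its total change along the circle has modulus at most $2\pi e^{5d}(20R\sqrt\alpha)^d$. Hence
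$$4\dist(m\alpha,\mathbb Z)\leq|e^{-2\pi im\alpha}-1|\leq2\pi e^{6d}(20R\sqrt\alpha)^d.$$
It follows that $\dist(m\alpha,\mathbb Z)\leq(8000\,e^7\sqrt\alpha/b)^d$, and $(8000\,e^7)^2<C_0$.
\end{proof}

We can now prove the upper bounds in Theorem \ref{main1}.

\begin{prop}\label{upper}
Let $p$ be standardized and let $B=B(p)$. If $t>0$ and $t\geq196B^2$, then $p^{\boxplus_dt}$ has $d$ distinct real roots. Moreover,
$$\Delta(q_t,h)\leq\frac{70B}{\sqrt t}\qquad\text{for all }t>0.$$
\end{prop}

\begin{proof}
If $B=0$, then $q_t=h$ for all $t$, so assume $B>0$. For $z\in\mathbb C$, let $Q_z$ be the centered polynomial with cumulants $z^{n-2}\kappa_n(p)$, $2\leq n\leq d$. Its coefficients are real polynomials in $z$. We have $Q_0=h$ and, by \eqref{scaling}, $Q_{1/\sqrt t}=q_t$.

By Lemma \ref{rec}(2), the roots of $Q_z$ are simple on the closed disc $|z|\leq1/(14B)$. The disc is simply connected, so they are given by holomorphic functions $\lambda_1(z),\dots,\lambda_d(z)$, and these are bounded by $27/13$. The function $\overline{\lambda_j(\bar z)}$ is also a holomorphic root of $Q_z$. It agrees with $\lambda_j$ at $z=0$, because $h$ is real-rooted, and hence it agrees with $\lambda_j$ everywhere. Thus $\lambda_j(z)$ is real for real $z$, which is the first claim.

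The Schwarz lemma gives
$$|\lambda_j(z)-\lambda_j(0)|\leq\tfrac{54}{13}\cdot14B|z|\leq70B|z|.$$
This is the second claim for $t\geq196B^2$. For smaller $t$, put $\eta=B/\sqrt t>1/14$. By Lemma \ref{Br} and \eqref{scaling},
$$\Delta(q_t,h)\leq r(q_t)+r(h)\leq3\max\{1,\eta\}+2\leq70\eta.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Since $p\neq h$, we have $B>0$.

(1) Let $t\in E(p)$. Then $s(q_t)\leq1$, so by \eqref{scaling} Lemma \ref{key} applies to $q_t$ with $b=B/\sqrt t$. Its bounds on $m$ give $t\geq B^2/(C_0d)$. The set $E(p)$ is closed in $(0,\infty)$, and it is not empty by Proposition \ref{upper}. It therefore has a least element $t_0$.

Let $m$ be the integer given by Lemma \ref{key} for $q=q_{t_0}$ and $b=B/\sqrt{t_0}$, and set $\tau=t_0/m$. Then $\tau\geq B^2/(C_0d)$. For $t\in E(p)$, put $\alpha=t/t_0\geq1$. The polynomial $q^{\boxplus_d\alpha}$ is real-rooted with second cumulant $\alpha$, so $s(q^{\boxplus_d\alpha})^2\leq\alpha$. As $m\alpha=t/\tau\geq1$, the lemma gives
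\begin{equation}\label{lattice}
\dist(t/\tau,\mathbb N)\leq(C_0t/B^2)^{d/2}.
\end{equation}

(2) Let $\delta=(128C_0)^{-1/2}$ and $0<\sigma\leq\delta^6B^2$, and put
$$\beta=\max_{2\leq n\leq d}|\sigma\kappa_n(p)|^{1/n}.$$
Using an index $n\geq3$ with $|\kappa_n(p)|=B^{n-2}$, we get
$$\frac{\beta}{\sqrt\sigma}\geq\Big(\frac B{\sqrt\sigma}\Big)^{(n-2)/n}\geq\Big(\frac B{\sqrt\sigma}\Big)^{1/3}\geq\frac1\delta.$$
So $\sigma\leq\delta^2\beta^2$, and the maximum defining $\beta$ is not attained at $n=2$. Consider the closed set
$$X_\sigma=\{t\in[\sigma/2,\sigma]:s(p^{\boxplus_dt})\leq2\delta\beta\}.$$

Let $t\in[\sigma/2,\sigma]\setminus X_\sigma$. By \eqref{m2}, the roots of $p^{\boxplus_dt}$ satisfy
$$\frac2d\sum_j(\operatorname{Im}\lambda_j)^2=s(p^{\boxplus_dt})^2-\frac{d-1}d\,t\geq3\delta^2\beta^2.$$
By Lemma \ref{rec}(1) they have modulus at most $3\beta$. Hence at least $\delta^2d/6$ of them are non-real.

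It remains to see that $X_\sigma$ is small. If it is not empty, let $t_1$ be its least element and put $q=D_{1/(2\delta\beta)}(p^{\boxplus_dt_1})$. Then $s(q)\leq1$ and, for an index $n\geq3$ attaining $\beta$,
$$|\kappa_n(q)|\geq\tfrac12(2\delta)^{-n}\geq(2\delta)^{-(n-2)}.$$
So Lemma \ref{key} applies with $b=1/(2\delta)$ and provides an integer $m\geq1$. For $t\in X_\sigma$, the ratio $\alpha=t/t_1$ lies in $[1,2]$ and $s(q^{\boxplus_d\alpha})\leq1$. Therefore
$$\dist(m\alpha,\mathbb Z)\leq(8C_0\delta^2)^{d/2}=4^{-d}.$$
The numbers $\alpha\in[1,2]$ with this property form a set of measure $2\cdot4^{-d}$. Thus $X_\sigma$ has measure at most $2\cdot4^{-d}\sigma$.

Apply this to $\sigma,\sigma/2,\sigma/4,\dots$. The union of the exceptional sets has measure at most $4^{1-d}\sigma\leq2^{-d}\sigma$. This proves (2) with $c=\delta^6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
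Write $B=B(p)$. Proposition \ref{upper} gives $T(p)\leq196B^2$ and $K(p)\leq70B$. For the two lower bounds we may assume $B>0$.

Suppose that $[t,2t]\subset E(p)$, and let $t_0$ and $\tau$ be as in the previous proof. Since $t\geq t_0\geq\tau$, the interval $[t/\tau,2t/\tau]$ contains a point of $\mathbb N+\frac12$. By \eqref{lattice}, $\frac12\leq(2C_0t/B^2)^{d/2}$. We have shown that
\begin{equation}\label{interval}
[t,2t]\subset E(p)\quad\Longrightarrow\quad t\geq\frac{B^2}{4C_0}.
\end{equation}
In particular, $T(p)\geq B^2/(4C_0)$.

Next, let $t>K(p)^2$. Then $\Delta(q_t,h)\leq1$, so $s(q_t)\leq r(q_t)\leq3$. Lemma \ref{Br} gives $B/\sqrt t=B(q_t)\leq1440\cdot27$. Letting $t$ decrease to $K(p)^2$, we obtain $B\leq38880\,K(p)$.

Finally, let $p$ be real-rooted. Then $s(p)\leq1$, so Lemma \ref{Br} gives $B\leq1440\,r(p)$ and $r(p)^2\leq9(1+B^2)$. Together with $r(p)^2\geq2/3$, this shows that $r(p)^2$ and $1+B^2$ agree up to absolute constants. By the bounds already proved, so do $1+B^2$ and $1+T(p)$.
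\end{proof}

For the Poisson polynomial $\ell$, the early real-rooted times lie exactly on a progression. Adding a Hermite component turns each of them into an interval.

\begin{prop}\label{sharp}
For $d\geq3$, the polynomial $p=D_{1/\sqrt2}(h\boxplus_d\ell)$ is standardized and real-rooted, $d/8\leq B(p)^2\leq d/2$, and
$$[k,k+\theta_k]\subset E(p)\quad\text{for }k=1,\dots,d,\qquad\text{where }\theta_k=\Big(\frac k{196\,d}\Big)^{d/2}.$$
\end{prop}

\begin{proof}
The first claims hold because $h$ and $\ell$ are real-rooted and $\kappa_n(p)=2^{-n/2}d^{(n-2)/2}$ for $n\geq3$. For $0<\theta\leq\theta_k$, write
$$(h\boxplus_d\ell)^{\boxplus_d(k+\theta)}=\ell^{\boxplus_dk}\boxplus_dq,\qquad q=h^{\boxplus_d(k+\theta)}\boxplus_d\ell^{\boxplus_d\theta}.$$
We have $\kappa_2(q)\geq k$, and so, for $3\leq n\leq d$,
$$\frac{|\kappa_n(q)|}{\kappa_2(q)^{n/2}}\leq\theta\Big(\frac dk\Big)^{d/2}\leq14^{-d}\leq14^{2-n}.$$
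Proposition \ref{upper}, applied with $t=1$ to the standardized dilation of $q$, shows that $q$ is real-rooted. Since $k$ is an integer, $\ell^{\boxplus_dk}\boxplus_dq$ is a convolution of real-rooted polynomials, and so is $p^{\boxplus_dk}$.
\end{proof}

To see that this matches Theorem \ref{main2}(1), suppose that $\dist(t/\tau,\mathbb N)\leq\eta<1/2$ on $[k,k+\theta_k]$ for some $\tau>0$. Then $\tau\leq2k$ and $\theta_k/\tau\leq2\eta$. Since $4k\leq3^d$ and $d\leq8B(p)^2$,
$$\eta\geq\frac{\theta_k}{4k}\geq\Big(\frac{k}{15000\,B(p)^2}\Big)^{d/2}.$$

\begin{rem}
For a standardized polynomial with arbitrary complex roots, Lemma \ref{Br} and Theorem \ref{main1} give $T(p)\leq C\,r(p)^2s(p)^4$ with $C$ absolute. So if the roots lie in a fixed disc, a fixed number of convolutions makes all of them real, whatever the degree. The order of this bound is attained by $p=x^3-x+a$ as $a\to\infty$. Indeed, $p^{\boxplus_3t}=x^3-tx+ta$, so $T(p)=27a^2/4$, while $r(p)$ and $s(p)$ are asymptotic to $a^{1/3}$.
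\end{rem}

\begin{rem}
Real-rootedness on one interval propagates. By \eqref{interval} and Proposition \ref{upper}, if $p$ is standardized and $[t,2t]\subset E(p)$, then $[784\,C_0t,\infty)\subset E(p)$. A single time is not enough, since $1\in E(\ell)$ and $T(\ell)=d-2$.
\end{rem}

We have made no attempt to optimize the constants. Our results leave open the exact value of $T(p)$, and the shape of $E(p)$ in the window between $cB(p)^2$ and $196B(p)^2$.

\end{document}
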